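# Separable Poset-Markov Channels: Exact Capacity via Partition Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback capacity of a poset-Markov channel is known when the underlying directed acyclic graph (DAG) is a line. On other graphs only upper bounds have been available. This paper asks whether some noisy channels can be solved exactly on an arbitrary DAG, even though the encoder cannot see incomparable nodes. We give a local sufficient condition, *separability*, under which the maximal information is the logarithm of a partition function and feedback from the parents is as good as full feedback. Binary and ternary inhibitory Z-channels satisfy it at every noise level and on every DAG. If the degrees are bounded and the fraction of initial nodes vanishes, their capacity is a free energy, such as that of the hard-hexagon model. For symmetric binary 2D NOST channels obeying explicit inequalities, the feedback capacity is the free energy of the triangular Ising model. This covers a two-dimensional POST channel with noise $\alpha\le0.19$. For that channel, feedback is useless when $\alpha\le1/16$ and strictly increases capacity when $0.183\le\alpha\le0.19$.

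## I. Introduction

Shannon [1] gave two kinds of capacity formula. For a noisy memoryless channel, capacity is a maximal mutual information. For a noiseless channel with memory, it is the growth rate of the number of admissible words. The second formula extends to two dimensions, where it becomes the free energy of a lattice model and can occasionally be evaluated [2]. When noise and two-dimensional memory are both present, one usually settles for bounds or numerical estimates [3]–[5].

Atay, Levin, Chandrasekaran and Kostina [6] introduced a framework for such problems. In a *poset-Markov channel*, transmissions take place at the nodes of a DAG, and each output depends on the local input and on the outputs at the parents. For approximately symmetric DAGs they bound the feedback capacity by a single-letter convex program. On a line, the model is the Noisy Output is the STate (NOST) channel and the bound is tight [7], [8].

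We ask: *are there noisy channel laws whose capacity can be determined exactly on every DAG?* Besides the lack of symmetry, there is an obstacle peculiar to posets. Nodes with a common child should have correlated outputs, but if they are incomparable, neither encoder learns what the noise did at the other. We show that the answer is nevertheless yes for a broad class of channels, and that the capacity is then a weighted version of Shannon's counting formula.

Logarithms are natural, except in Section IV. We write $[d]=\{1,\dots,d\}$, and $\mathbf 1[\cdot]$ denotes an indicator. The distributions $Q(\cdot|x,s)$ with $s$ fixed are called the *rows* at $s$.

### A. Background

The DAG has *initial nodes*, which have no parents, and *communication nodes*, each with an ordered list $\mathrm{pa}(v)$ of $d$ distinct parents. The alphabets $\mathcal X,\mathcal Y$ are finite. The *state* of a communication node is $S_v=Y_{\mathrm{pa}(v)}\in\mathcal Y^d$. Given its input and everything generated earlier, $Y_v$ has law $Q(\cdot|X_v,S_v)$. We allow $Q$ to have zeros.

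An *instance* is a finite set of nodes closed under taking parents. We denote its initial nodes by $\mathcal I$, their outputs by $b$, and its communication nodes by $\mathcal C$. We put $N=|\mathcal C|$ and $Y=(Y_v)_{v\in\mathcal C}$.

The input $X_v$ is a function of the message $W$ and of one of the following:

- nothing else (*no feedback*);
- the state $S_v$ (*parent feedback*);
- the outputs at all ancestors of $v$ (*poset feedback*, the model of [6]);
- all outputs preceding $v$ in a given linear extension of the poset (*full feedback*).

For fixed $b$, let $J(b)\le J^{\rm pa}(b)\le J^{\rm fb}(b)\le J^{\rm full}(b)$ be the maxima of $I(W;Y)$ over message distributions and encoders of these four types.

Now take an increasing sequence of instances with $N\to\infty$, and a law $P_0$ for the initial outputs. Let $M^*(n,\epsilon)$ be the largest number of equiprobable messages decodable from $Y$ in the $n$th instance with error probability at most $\epsilon$. As in [6], capacity is
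$$\lim_{\epsilon\to0}\liminf_{n\to\infty}\frac1N\log M^*(n,\epsilon).$$
This defines $C\le C^{\rm pa}\le C^{\rm fb}\le C^{\rm full}$. We call the sequence *regular* if out-degrees are bounded and $|\mathcal I|/N\to0$.

The *2D NOST channel* has instances $\{0,\dots,n\}^2$, initial nodes on the axes, and $\mathrm{pa}(i,j)=((i-1,j),(i,j-1))$. Its single-letter bound in [6] is
$$C_{\rm u.b.}=\max_{P_{X,S}}I(X;Y|S)\quad\text{s.t. }P_Y=P_{S_1}=P_{S_2},\tag{1}$$
where $X,Y,S$ refer to a single node.

### B. Contributions

We bound capacity by the free energy of a Gibbs measure on the outputs. The bound is attained if the encoder can produce that measure through the noise. Our main tool, Theorem III.5, reduces this global task to an identity at a single node. Applied from the last node to the first, the identity writes the Gibbs measure as a mixture of output laws of encoders that see only their parents. The message then supplies all the coordination between incomparable nodes.

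The main application is Theorem III.7. It solves all binary and ternary *inhibitory* Z-channels on every finite DAG, at every noise level and with arbitrarily strong memory. On regular sequences it gives their capacity for every $P_0$. Larger alphabets are covered under an explicit noise condition. Proposition III.8 shows that, for invertible binary channels whose states differ in capacity, one-sided noise and monotonicity are necessary for our formula to hold on every DAG.

On the square grid we also treat two-sided noise. Theorem III.9 evaluates the feedback capacity of symmetric binary 2D NOST channels in an explicit parameter region. Theorem III.10 shows that this region reaches channels for which feedback is indispensable.

### C. Related Work

*Channels on a line.* The NOST feedback capacity is due to [7], [8]. Permuter, Asnani and Weissman [9] proved that feedback never increases the capacity of the POST$(\alpha)$ channel. Zhang, Chen and Wang [10] proved the same for approximately memoryless surjective POST channels. Both papers reproduce the optimal output law with a weaker encoder, and we adopt this strategy. On a line, the binary case of Theorem II.1 has the same value as the feedback capacity of the Z-channel with no consecutive ones [11]. A different time-indexed refractory family is solved in [12].

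*Two-dimensional channels.* Berger and Bonomi [3] study the 2D Ising channel. Free energies are used in [4], [5] to estimate information rates numerically. We know of no earlier exact capacity for a noisy channel with two-dimensional memory, apart from cases such as additive noise, where independent inputs are optimal.

*Methodologies.* For invertible matrices our weights are those of Muroga [13]. The converse is a dual bound of the kind used for finite-state channels in [14]. Decomposing a Gibbs measure by hidden edge variables goes back to the Edwards–Sokal representation [15], and decompositions into product states appear in [16]. The proof that feedback helps uses the inclusion–exclusion method of Shearer [17] and Scott and Sokal [18].

*Organization.* Section II treats the simplest example. Section III develops the general method and its applications. Section IV gives numerical values, and Section V concludes.

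## II. Refractory Channel

Let $\mathcal X=\mathcal Y=\{0,\dots,q\}$ and $0<p\le1$. In the *refractory channel*, if all parents of $v$ have output $0$, then $Y_v=X_v$ with probability $p$ and $Y_v=0$ otherwise. If some parent has a nonzero output, then $Y_v=0$. Define
$$t(p)=p(1-p)^{(1-p)/p},\qquad \lambda(p)=(1-p)^{1/p},\tag{2}$$
with $t(0)=0$ and $t(1)=1$. The function $t$ is strictly increasing, while $\lambda$ is decreasing and less than $1/e$. For a graph $G$, let $Z_G(a)=\sum_Ta^{|T|}$, summed over the independent sets $T$.

**Theorem II.1** (Refractory channel). *Assume $q\lambda(p)\le1$, which holds for every $p$ if $q\le2$. Let $G$ be the undirected graph on the communication nodes of an instance. With all initial outputs equal to $0$,*
$$J(0)=J^{\rm full}(0)=\log Z_G(q\,t(p)).$$
*On every regular sequence and for every $P_0$,*
$$C=C^{\rm full}=\liminf_{n\to\infty}\frac1N\log Z_G(q\,t(p)).$$

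*Proof sketch.* Take $q=1$. The encoder must produce the hard-core measure, which is proportional to $t^{|T|}$. Let $v$ be a node without children. The marginal on $G-v$ is a mixture of the hard-core measures on $G-v$ and on $G-v-\mathrm{pa}(v)$. By induction the encoder can produce both, sending $0$ at deleted nodes. An independent input at $v$ then gives the correct conditional law of $Y_v$. Appendix C contains the details. ∎

**Example II.1** (Triangular lattice). Add $(i-1,j-1)$ as a third parent in the square grid. The capacity is the hard-hexagon free energy at activity $q\,t(p)$, for which Baxter [2] derived a closed form. For $q=12$ the theorem covers $0.9\le p\le1$. In this range the activity crosses Baxter's critical value $(11+5\sqrt5)/2$, at $p\approx0.985$.

**Example II.2** (Binary tree). The rooted binary tree is outside the scope of the single-letter bound in [6], but it is regular. The usual tree recursion for $Z_G$ gives
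$$C=\sum_{k\ge0}2^{-k-1}\log(1+r_k),\qquad r_0=q\,t(p),\qquad r_{k+1}=\frac{r_0}{(1+r_k)^2}.$$

## III. General Framework

### A. Partition-Function Bound

**Definition III.1** (Admissible weight). A function $\omega(y|s)\ge0$ is *admissible* if
$$\delta(x,s):=\sum_yQ(y|x,s)\log\frac{Q(y|x,s)}{\omega(y|s)}\le0\qquad\text{for all }x,s.$$
An input $x$ is *tight* at $s$ if $\delta(x,s)=0$. A rule $\phi:\mathcal Y^d\to\mathcal X$ is tight if $\phi(s)$ is tight at every $s$.

A weight need not be normalized. It defines a partition function, a Gibbs measure and a free energy:
$$Z_b=\sum_y\prod_{v\in\mathcal C}\omega(y_v|s_v),\qquad \mu_b(y)=\frac1{Z_b}\prod_{v\in\mathcal C}\omega(y_v|s_v),\qquad \mathsf P(\omega)=\liminf_{n\to\infty}\frac1N\log\max_bZ_b.$$

If every matrix $Q(\cdot|\cdot,s)$ is square and invertible, the equations $\delta=0$ are a nonsingular linear system for $\log\omega$. We call the solution the *Muroga weight*.

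**Proposition III.2** (Converse). *Let $\omega$ be admissible. For fixed $b$, every full-feedback encoder satisfies*
$$I(W;Y)=\log Z_b-D(P_Y\|\mu_b)+\sum_{v\in\mathcal C}\mathbb E\,\delta(X_v,S_v).\tag{3}$$
*In particular, $J^{\rm full}(b)\le\log Z_b$. Moreover, $C^{\rm full}\le\mathsf P(\omega)$.*

*Proof sketch.* The log-likelihood ratio of the output against $\mu_b$ is $\log Z_b$ plus a supermartingale with bounded increments. See Appendix A. ∎

**Proposition III.3** (Comparison). *For every 2D NOST channel, $\inf_\omega\mathsf P(\omega)\le C_{\rm u.b.}$, where the infimum is over admissible weights.*

*Proof.* By the minimax theorem, $C_{\rm u.b.}$ is the infimum, over $f_1,f_2:\mathcal Y\to\mathbb R$, of
$$\kappa=\max_{P_{X,S}}\big\{I(X;Y|S)+\mathbb E f(Y,S)\big\},\qquad f(y,s)=\sum_{i=1}^2\big(f_i(y)-f_i(s_i)\big).$$
Let $r(\cdot|s)$ be the optimal output law when $S$ is fixed to $s$. The Kuhn–Tucker conditions show that $\omega=r\,e^{\kappa-f}$ is admissible. The terms $f$ telescope along rows and columns, so $Z_b\le e^{\kappa n^2+O(n)}$. ∎

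### B. Separable Channels

**Definition III.4** (Separability). A channel with admissible weight $\omega$ is *$\Delta$-separable* if there is a finite set $\mathcal F$ of nonnegative functions on $\mathcal Y$ with the following property. Let $F$ be any product of at most $\Delta$ members of $\mathcal F$, allowing repetitions and the empty product. Then there are coefficients $c_F(\phi,g)\ge0$ such that, for all $y$ and $s$,
$$\omega(y|s)F(y)=\sum_{\phi\text{ tight}}\ \sum_{g\in\mathcal F^d}c_F(\phi,g)\,Q(y|\phi(s),s)\prod_{i=1}^dg_i(s_i).\tag{4}$$

Informally, $F$ is a bias requested by the children of a node. The node meets the request with a randomized rule, and passes a separate request $g_i$ to each parent. For given $\omega$ and $\mathcal F$, checking (4) is a finite linear program.

**Theorem III.5** (Exact capacity). *Let the channel be $\Delta$-separable, and let all out-degrees be at most $\Delta$.*

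1. *On every instance and for every $b$, $J^{\rm pa}(b)=J^{\rm full}(b)=\log Z_b$.*
2. *If the members of $\mathcal F$ are strictly positive, then $C^{\rm pa}=C^{\rm fb}=C^{\rm full}=\mathsf P(\omega)$ on every regular sequence and for every $P_0$.*
3. *If (4) uses only constant rules, then parts 1 and 2 hold with $J$ and $C$ in place of $J^{\rm pa}$ and $C^{\rm pa}$.*

*Proof sketch.* We apply (4) at each node, children before parents. This expresses $\mu_b$ as a mixture of output laws of arrays of tight rules, so both losses in (3) vanish. Codewords are drawn from the mixing distribution. See Appendix B. ∎

Separability can be checked in two independent steps.

**Lemma III.6** (Test for separability). *Identity (4) holds for $F$ if:*

- *(a) for every $s$, $\omega(\cdot|s)F(\cdot)$ is a nonnegative combination of rows of tight inputs, and at least one input is tight;*
- *(b) $z_F(s):=\sum_y\omega(y|s)F(y)$ is a nonnegative combination of products $\prod_ig_i(s_i)$ with $g\in\mathcal F^d$.*

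*Proof.* By (a), $\omega(y|s)F(y)=z_F(s)\sum_xa(x|s)Q(y|x,s)$ for probability vectors $a(\cdot|s)$ on the tight inputs. Let $c(g)$ be the coefficients in (b), and take $c_F(\phi,g)=c(g)\prod_sa(\phi(s)|s)$. ∎

### C. Inhibitory Channels

Let $\mathcal X=\mathcal Y=\{0,\dots,q\}$. Suppose that input $0$ always gives output $0$. Suppose that input $x\ne0$ gives output $x$ with probability $\pi_x(s)$, and output $0$ otherwise. We call this Z-channel *inhibitory* if
$$\pi_x(s)=\sum_{A\subseteq[d]}c_{x,A}\,\mathbf 1[s_i=0\text{ for all }i\in A],\qquad c_{x,A}\ge0.\tag{5}$$
For example, each parent with a nonzero output may suppress the transmission independently, with any probability. For $q=1$ and $d=2$, condition (5) says that $\pi$ is nonincreasing and $\pi(0,0)+\pi(1,1)\ge\pi(0,1)+\pi(1,0)$.

**Theorem III.7** (Inhibitory channels). *Consider an inhibitory channel with*
$$\sum_{x:\,\pi_x(s)>0}\lambda(\pi_x(s))\le1\qquad\text{for all }s,\tag{6}$$
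*which is automatic if $q\le2$. Put $\omega(0|s)=1$ and $\omega(x|s)=t(\pi_x(s))$ for $x\neq0$. Then $J^{\rm pa}(b)=J^{\rm full}(b)=\log Z_b$ on every instance. On every regular sequence and for every $P_0$,*
$$C^{\rm pa}=C^{\rm fb}=C^{\rm full}=\mathsf P(\omega).$$

*Proof sketch.* The set $\mathcal F=\{1,\mathbf 1[y=0]\}$ is closed under products, so the out-degree is irrelevant. Condition (a) is (6). Condition (b) holds because $t$ has nonnegative Taylor coefficients. See Appendix C. ∎

The next result explains the shape of these hypotheses.

**Proposition III.8** (Binary classification). *Consider a channel on the alphabets $\{0,1\}$ with invertible matrices, and its Muroga weight. Then $J^{\rm full}(b)=\log Z_b$ for all instances and all $b$ if and only if one of the following holds.*

1. *All the matrices $Q(\cdot|\cdot,s)$ have the same capacity.*
2. *After possibly exchanging the output symbols, each state $s$ has an input that gives $0$ surely, and the probability $\pi(s)$ that the other input gives $1$ is nonincreasing in each coordinate of $s$.*

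*Proof sketch.* If the states differ in capacity, a node with many children is almost deterministic under $\mu_b$. The encoder must be able to reproduce this. See Appendix D. ∎

With poset feedback, monotonicity alone is not enough.

**(Non-)Example III.1** (Incomparable nodes). Let $q=1$, $d=2$ and $p=1/10$. Put $\pi(1,1)=p/2$, and $\pi(s)=p$ otherwise. This channel is monotone but violates (5). Take three nodes whose parents are initial nodes with output $0$, and give each pair of them $k$ common children.

The three nodes are incomparable, so every poset-feedback encoder satisfies
$$\mathbb E\prod_{i=1}^3(1-Y_i/p)=\mathbb P[X_1=X_2=X_3=0]\ge0.$$
Under $\mu_0$, the probability that two of the three outputs equal $1$ vanishes as $k\to\infty$. The same expectation therefore tends to $(1-3\lambda(p))/(1+3t(p))$, which is negative since $0.9^{10}>1/3$. By (3) and Proposition III.8, $J^{\rm fb}(0)<J^{\rm full}(0)$ for large $k$.

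Thus passing from poset feedback to a time-indexed channel, as in [6, App. E], gives only an inequality in general. That inequality is all the upper bound of [6] needs.

### D. Symmetric Binary 2D NOST Channels

Let $\mathcal X=\mathcal Y=\{\pm1\}$. Assume that $Q(-y|-x,-s)=Q(y|x,s)$ and that the matrices are invertible. The Muroga weight is then determined by
$$\omega_0=\omega(+|{+}{+}),\quad\omega_1=\omega(+|{+}{-}),\quad\omega_2=\omega(-|{+}{-}),\quad\omega_3=\omega(-|{+}{+}).$$
Put $\Sigma=\omega_0+\omega_1+\omega_2+\omega_3$ and $\Gamma=\omega_0+\omega_3-\omega_1-\omega_2$.

**Theorem III.9** (Ising formula). *Suppose there is $\rho\in(0,1)$ such that, for every $s$, both functions $\omega(y|s)(1\pm\rho y)^2$ are nonnegative combinations of the rows at $s$, and*
$$\Sigma+\frac{\Gamma}{\rho^2}\ge\frac{4|\omega_0-\omega_3|}{1+\rho^2},\qquad \Sigma-\frac{\Gamma}{\rho^2}\ge\frac{4|\omega_1-\omega_2|}{1+\rho^2}.\tag{7}$$
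*Then for every $P_0$,*
$$C^{\rm pa}=C^{\rm fb}=C^{\rm full}=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\Big[\sum_{i=0}^3\omega_i^2+2\sum_{i=1}^3(\omega_j\omega_k-\omega_0\omega_i)\cos\theta_i\Big]d\theta_1d\theta_2,\tag{8}$$
*where $\{i,j,k\}=\{1,2,3\}$ in the second sum and $\theta_3=\theta_1+\theta_2$.*

*Proof sketch.* We use $\mathcal F=\{1+\rho y,\,1-\rho y\}$. The Gibbs measure is a zero-field Ising model on the triangular lattice. See Appendix E. ∎

Define the *2D POST channel* by letting $Y=\mathrm{maj}(X,S_1,S_2)$ with probability $\alpha$, and $Y=X$ otherwise. An input can be overwritten only when all parents disagree with it. With one parent, this rule gives the POST$(\alpha)$ channel of [9]. For $\alpha=1$ we obtain the noiseless majority-vote channel of [6]. With $t=t(1-\alpha)$, let
$$\Phi(\alpha)=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[3+t^2+2(1-t)(\cos\theta_1+\cos\theta_2+\cos(\theta_1+\theta_2))\big]d\theta_1d\theta_2.\tag{9}$$
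Up to normalization, this is Wannier's free energy of the triangular antiferromagnet [19].

**Theorem III.10** (2D POST channel). *For every $P_0$:*

1. *If $0\le\alpha\le0.19$, then $C^{\rm pa}=C^{\rm fb}=C^{\rm full}=\Phi(\alpha)$.*
2. *If $0\le\alpha\le1/16$, then also $C=\Phi(\alpha)$.*
3. *If $0.183\le\alpha<1$, then $C<\Phi(\alpha)$.*

*Proof sketch.* Parts 1 and 2 are verifications of (4), given in Appendix E. For part 3, a code without feedback that attained $\Phi$ would yield events on $\mathbb Z^2$ with prescribed intersection probabilities. Appendix F shows that no such events exist when $\lambda(1-\alpha)>1/8$. ∎

Parent feedback therefore strictly increases capacity for $0.183\le\alpha\le0.19$, whereas on a line it never does [9]. The inequalities verified for part 1 are strict. Hence Theorem III.9 also covers all nearby symmetric channels, including strictly positive ones.

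## IV. Numerical Results

All values in this section are in bits.

### A. Refractory Channel

Let $q=1$ and $r=\mathbb P[Y=1|S=0]$, and let $h$ be the binary entropy. The objective of the single-letter program of [6] is $\mathbb P[S=0]\,(h(r)+r\log t(p))$. Its constraints give $\mathbb P[S=0]\le1/(1+r)$, with equality when all parents coincide. Its value is therefore $\log\frac{1+\sqrt{1+4t(p)}}2$ on every Cayley graph, which is the capacity on a line. On the triangular lattice, Baxter's formula gives the following comparison.

| $p$ | 0.5 | 1 |
|---|---|---|
| Capacity | 0.217 | 0.481 |
| Single-letter bound | 0.272 | 0.694 |

### B. 2D POST Channel

The program (1) may choose $S_1=-S_2$, which makes the channel noiseless. Its value is thus one bit for every $\alpha$.

| $\alpha$ | 0.05 | 0.10 | 0.15 | 0.19 |
|---|---|---|---|---|
| Feedback capacity (9) | 0.930 | 0.885 | 0.849 | 0.824 |
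| Single-letter bound | 1 | 1 | 1 | 1 |

## V. Conclusion and Future Directions

A single-node identity determines the maximal information of a separable poset-Markov channel on every DAG of the given out-degree. For binary and ternary inhibitory channels, the identity holds without restriction on the noise or the degrees.

We have shown only that separability is sufficient. It remains open which monotone Z-channels outside (5) attain the partition function with poset feedback. For the 2D POST channel, we do not know the feedback capacity for $0.19<\alpha<1$, or whether feedback helps for $1/16<\alpha<0.183$. Our codes are random, and efficient constructions would be of interest.

## Appendix A: Proof of Proposition III.2

Fix $b$ and a value of the message. The output law is $\prod_vQ(y_v|x_v,s_v)$, where each $x_v$ is a function of earlier outputs. Put
$$\iota=\sum_v\xi_v,\qquad\xi_v=\log\frac{Q(Y_v|X_v,S_v)}{\omega(Y_v|S_v)}.$$
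Then
$$P_{Y|W}(Y|W)/\mu_b(Y)=Z_b\,e^{\iota}.\tag{10}$$

Admissibility forces $\omega>0$ wherever $Q>0$. Hence $\xi_v^2\le V$ almost surely, for a constant $V>0$ depending only on $Q$ and $\omega$. Given the past, $\xi_v$ has mean $\delta(X_v,S_v)$. The expected logarithm of the left side of (10) is $I(W;Y)+D(P_Y\|\mu_b)$, which proves (3).

Chebyshev's inequality for the centered martingale gives $\mathbb P[\iota\ge\gamma]\le NV/\gamma^2$. If only tight inputs are used, it also gives
$$\mathbb P[\iota\le-\gamma]\le NV/\gamma^2.\tag{11}$$

Consider a code with $M$ messages. Its decoding sets are disjoint, so by (10) the probability of correct decoding given $b$ is at most $NV/\gamma^2+e^\gamma Z_b/M$. Taking $\gamma=\sqrt{2NV/(1-\epsilon)}$ yields
$$\log M^*(n,\epsilon)\le\log\max_bZ_b+\gamma+\log\frac2{1-\epsilon}.\qquad∎$$

## Appendix B: Proof of Theorem III.5

For an array $\boldsymbol\phi=(\phi_v)_{v\in\mathcal C}$ of tight rules, let
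$$Q_b^{\boldsymbol\phi}(y)=\prod_vQ(y_v|\phi_v(s_v),s_v).$$
This is the output law of the parent-feedback encoder $X_v=\phi_v(S_v)$.

Start from $\prod_v\omega(y_v|s_v)$ and process the nodes in reverse topological order. When $v$ is reached, each term of the expansion contains one factor $g(y_v)$, with $g\in\mathcal F$, for each child of $v$. Call the product of these factors $F_v$, and apply (4) to $\omega(y_v|s_v)F_v(y_v)$. This removes those factors and creates one new factor at each parent of $v$.

After all nodes are processed,
$$\prod_v\omega(y_v|s_v)=\sum_{\boldsymbol\phi}a_b(\boldsymbol\phi)Q_b^{\boldsymbol\phi}(y),\qquad a_b(\boldsymbol\phi)=\sum_{\mathbf g}\prod_vc_{F_v}(\phi_v,g_v)\prod_{u\to v,\ u\in\mathcal I}g_{uv}(b_u).\tag{12}$$
Here $\mathbf g$ assigns a member $g_{uv}$ of $\mathcal F$ to every edge, and $g_v$ lists those on the edges into $v$.

Summing (12) over $y$ shows that $P_b=a_b/Z_b$ is a probability distribution. It satisfies $\sum_{\boldsymbol\phi}P_b(\boldsymbol\phi)Q_b^{\boldsymbol\phi}=\mu_b$. Taking $W=\boldsymbol\phi\sim P_b$ in (3) gives $I(W;Y)=\log Z_b$, which proves part 1.

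**Lemma B.1.** *Let $P_0$ be supported on a set $\mathcal B$. Let $P$ be a distribution on arrays of tight rules with $\sum_{\boldsymbol\phi}P(\boldsymbol\phi)Q_b^{\boldsymbol\phi}\le L\mu_b$ for all $b\in\mathcal B$. Then some code with codewords in the support of $P$ has error probability at most $\epsilon$ and*
$$\log M\ge\min_{b\in\mathcal B}\log Z_b-\sqrt{2NV/\epsilon}-\log(2L|\mathcal B|/\epsilon).$$

*Proof.* Put $\gamma=\sqrt{2NV/\epsilon}$ and $\theta=e^{-\gamma}\min_{b\in\mathcal B}Z_b$. Draw $M=\lceil\epsilon\theta/(2L|\mathcal B|)\rceil$ codewords independently from $P$. The decoder looks for a unique codeword with $Q_{b'}^{\boldsymbol\phi}(Y)>\theta\mu_{b'}(Y)$ for some $b'\in\mathcal B$.

By (10) and (11), the true codeword fails this test with probability at most $\epsilon/2$. By Markov's inequality, each other codeword passes with probability at most $L|\mathcal B|/\theta$. The average error probability is therefore at most $\epsilon$. ∎

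For part 2, let $K$ be the largest ratio between two values of a member of $\mathcal F$. By (12), changing $b$ changes $a_b$ and $Z_b$ by a factor of at most $K^{\Delta|\mathcal I|}$. Fix any $b_0$ and apply the lemma with $P=P_{b_0}$, $\mathcal B=\mathcal Y^{\mathcal I}$ and $L=K^{2\Delta|\mathcal I|}$. This gives
$$\log M\ge\log\max_bZ_b-O(|\mathcal I|+\sqrt N),$$
which matches Proposition III.2 on a regular sequence.

Constant rules need no feedback, which proves part 3. ∎

## Appendix C: Proofs of Theorems III.7 and II.1

By (2), $p\log(p/t(p))+(1-p)\log(1-p)=0$. Hence every input is tight at every state.

Let $\mathcal F=\{1,\mathbf 1[y=0]\}$, which is closed under products. For $F=\mathbf 1[y=0]$ we have $\omega(y|s)F(y)=Q(y|0,s)$, which is (4) with a constant rule.

For $F=1$ we apply Lemma III.6. With sums over the $x\ne0$ for which $\pi_x=\pi_x(s)>0$,
$$\omega(\cdot|s)=\sum_x\frac{t(\pi_x)}{\pi_x}Q(\cdot|x,s)+\Big(1-\sum_x\lambda(\pi_x)\Big)Q(\cdot|0,s).$$
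Thus (6) gives condition (a).

For condition (b), let $\mathcal K$ be the cone of functions of the form (5). It is closed under products. Being finitely generated, it is also closed under limits. Expanding the logarithm in (2) gives
$$t(p)=\frac pe\exp\sum_{k\ge1}\frac{p^k}{k(k+1)}.$$
So $t$ has a power series with nonnegative coefficients that converges on $[0,1]$. Therefore $z_1=1+\sum_xt(\pi_x)$ lies in $\mathcal K$, which is condition (b). The channel is $\Delta$-separable for every $\Delta$, and Theorem III.5 gives the claim about $J^{\rm pa}$.

For the capacity, let $\mathcal R$ be the set of children of initial nodes. On a regular sequence, $|\mathcal R|=o(N)$. Send $0$ on $\mathcal R$. The other communication nodes then form an instance with initial nodes $\mathcal R$ and known initial outputs $0$. Let $Z'$ be its partition function. Lemma B.1 with $L=|\mathcal B|=1$ gives $\log M\ge\log Z'-O(\sqrt N)$.

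All weights are at most $1$, and setting the outputs on $\mathcal R$ to zero cannot decrease the weight at any other node. Hence $Z_b\le(q+1)^{|\mathcal R|}Z'$ for every $b$. With Proposition III.2, this proves Theorem III.7.

The refractory channel has $\pi_x(s)=p\,\mathbf 1[s=0]$. Write $t=t(p)$. Then $\max_bZ_b=Z_0=Z_G(qt)$. Give each nonzero input the probability $a(x)=t/(p(1+qt))$. These probabilities sum to at most $1$ exactly when $q\lambda(p)\le1$, and we give the remainder to input $0$. For every $s$,
$$\omega(y|s)=\big(1+qt\,\mathbf 1[s=0]\big)\sum_xa(x)Q(y|x,s).$$
So (4) holds with constant rules for $F=1$ as well, and the codes above use no feedback. This proves Theorem II.1. ∎

## Appendix D: Proof of Proposition III.8

Let $z(s)=\omega(0|s)+\omega(1|s)$. The optimal input of a binary channel with distinct rows has full support. By the Kuhn–Tucker conditions and uniqueness of the Muroga weight, $\log z(s)$ is the capacity at $s$ and $\omega(\cdot|s)/z(s)$ is the optimal output law.

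By (3), $J^{\rm full}(b)=\log Z_b$ if and only if a full-feedback encoder can produce $\mu_b$. This holds if and only if, under $\mu_b$, each conditional law of $Y_v$ given the earlier outputs is a mixture of the rows at $s_v$.

In case 1 that conditional law is $\omega(\cdot|s_v)/z(s_v)$, which is such a mixture. In case 2, $\omega(0|s)=1$ and $\omega(1|s)=t(\pi(s))$, so the sum of the weights over later outputs is nonincreasing in $y_v$. The conditional probability of $1$ is therefore at most $t(\pi(s_v))\le\pi(s_v)$, as required.

Conversely, suppose that equality always holds and that $z$ is not constant. After possibly exchanging the outputs, $z$ strictly decreases when some coordinate $i$ changes from $0$ to $1$, with the other coordinates fixed.

Take a node $v$ whose parents are initial and in an arbitrary state $s$. Give it $k$ children. Each child has $v$ as its $i$th parent, and its other parents are initial nodes with the fixed values. As $k\to\infty$, the law of $Y_v$ under $\mu_b$ tends to the point mass at $0$. This point mass is therefore a row at every $s$.

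If $z$ also increased strictly along some coordinate, the point mass at $1$ would be a row at every $s$. Then $z\equiv2$, a contradiction. So $z=1+t(\pi)$ is nonincreasing, and hence so is $\pi$. ∎

## Appendix E: Proofs of Theorem III.9 and Theorem III.10, Parts 1 and 2

*Separability.* Let $\mathcal F=\{1\pm\rho y\}$ and $\Delta=2$. Every product of at most two members is a nonnegative combination of the two functions $(1\pm\rho y)^2$. It thus suffices to treat $F=1+my$ with $m=\pm2\rho/(1+\rho^2)$. Condition (a) of Lemma III.6 is assumed.

Extend any function $z$ on $\{\pm1\}^2$ to $\mathbb R^2$ so that it is affine in each variable. Then
$$z(s)=\frac14\sum_{\sigma\in\{\pm1\}^2}z(\sigma/\rho)\,(1+\sigma_1\rho s_1)(1+\sigma_2\rho s_2).\tag{13}$$
So condition (b) holds if $z_F\ge0$ at the four points $\sigma/\rho$. Direct evaluation gives
$$2z_F(s)=\Sigma+\Gamma s_1s_2+m(\omega_0-\omega_3)(s_1+s_2)+m(\omega_1-\omega_2)(s_1-s_2),$$
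and the required inequalities are (7). By Theorem III.5, the three capacities equal $\mathsf P(\omega)$.

*Evaluation.* The four positive weights determine $\kappa>0$ and real $K_1,K_2,K_3$ with
$$\omega(y|s)=\kappa\exp(K_1ys_1+K_2ys_2+K_3s_1s_2).$$
Thus $\kappa^{-N}Z_b$ is a zero-field Ising partition function on the triangular lattice. Put $c_i=\cosh2K_i$ and $h_i=\sinh2K_i$. By Houtappel's formula [20], its logarithm per site converges, for any boundary condition, to
$$\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\Big[c_1c_2c_3+h_1h_2h_3-\sum_{i=1}^3h_i\cos\theta_i\Big]d\theta_1d\theta_2.$$
We have $\sum_i\omega_i^2=4\kappa^2(c_1c_2c_3+h_1h_2h_3)$ and $\omega_0\omega_i-\omega_j\omega_k=2\kappa^2h_i$. This gives (8) and proves Theorem III.9.

*The 2D POST channel.* For $\alpha<1$, write
$$t=t(1-\alpha),\qquad\beta=\frac t{1-\alpha},\qquad\lambda=\lambda(1-\alpha)=\alpha\beta=\beta-t.$$
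The weights are $\omega_0=\omega_1=\omega_2=1$ and $\omega_3=t$. Shifting $\theta_1$ and $\theta_2$ by $\pi$ turns the integral in (8) into (9). So $\mathsf P(\omega)=\Phi(\alpha)$ for all $\alpha<1$.

Write $\omega(y|s)F(y)=\sum_xz_x(s)Q(y|x,s)$, and put $r=F(-)/F(+)$. The ratio $z_+(s)/F(+)$ equals $1-\lambda r$ at $s=(+,+)$. It equals $\beta$ at $s=(-,-)$, and $1$ at the other two states. The coefficient $z_-$ is obtained by symmetry.

For part 1, take $\rho=0.47$. For $\alpha\le0.19$ we have $\lambda<0.129$ and $t>0.548$. Since $r\le(1.47/0.53)^2<7.70$, we get $\lambda r<1$, so the condition on the rows holds. The first inequality in (7) reads
$$3+t\ge(1-t)\Big(\frac1{\rho^2}+\frac4{1+\rho^2}\Big).$$
It holds because the last factor is less than $7.81$. The second holds because $\Gamma\le0$ and $\omega_1=\omega_2$.

For part 2, take $\rho=1/3$, so that $r\le4$. The affine extension of $z_+/F(+)$ is
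$$1-\tfrac14\lambda r(1+s_1)(1+s_2)-\tfrac14(1-\beta)(1-s_1)(1-s_2).$$
For $\alpha\le1/16$ its values at the four points $\sigma/\rho$ are nonnegative:

- at $(3,3)$ it is at least $\beta(1-16\alpha)\ge0$;
- at $(-3,-3)$ it is at least $4t-3$, and $t>0.77$;
- at $\pm(3,-3)$ it is at least $1$.

Applying (13) to $z_+$ and $z_-$ gives (4) with constant rules. Theorem III.5 completes the proof. ∎

## Appendix F: Proof of Theorem III.10, Part 3

Rename the symbols $0$ and $1$, and keep $t,\beta,\lambda$ from Appendix E. Suppose that $0<\alpha<1$ and $C\ge\Phi(\alpha)$. We show that $\lambda\le1/8$. This suffices, because $\lambda=\alpha^{1/(1-\alpha)}$ is increasing and exceeds $1/8$ at $\alpha=0.183$.

*Step 1: a local limit.* By Fano's inequality, there are codes without feedback, along a sequence $n\to\infty$ and for suitable $b$, with $I(W;Y)\ge\log Z_b-o(n^2)$. By (3), $D(P_Y\|\mu_b)=o(n^2)$.

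Fix a finite set $U\subset\mathbb Z^2$. Choose a square $A$ containing $U$ and its children, and a square $B$ containing $A$ and its parents. Place order $n^2$ translates of $B$ in $\mathcal C$, so that their enlargements by a frame of width one are disjoint and lie in $\mathcal C$.

Under $\mu_b$, the translates are independent given the outputs outside them. Each has the strictly positive Gibbs law determined by its frame. By the chain rule and convexity, $D(P_Y\|\mu_b)$ is at least the sum of the conditional divergences of the translates given their frames. For some translate this divergence is therefore $o(1)$.

Take a subsequential limit $\mathbb P$ of the joint law of inputs and outputs on that translate and its frame. It has two properties.

- Given the outputs on the frame, $Y_B$ has the Gibbs law.
- Given $X_A$ and the outputs at the parents of $A$ outside $A$, the outputs $Y_A$ have law $\prod_{v\in A}Q(y_v|x_v,s_v)$.

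The second property holds before the limit because there is no feedback and those parents are not descendants of $A$.

*Step 2: events with prescribed intersections.* Let $O$ be the event that the outside parents of $A$ all have output $0$. Let $T\subseteq U$ be independent in the square lattice, and let $a(T)$ count the nodes with both parents in $T$. The Gibbs property gives
$$\mathbb P[O,\,Y_A=\mathbf 1_T]=t^{|T|+a(T)}\,\mathbb P[O,\,Y_A=0]>0.\tag{14}$$

Let $E_v$ be the event that $X_v=1$ and both children of $v$ have input $0$. Condition on $O$ and on $X_A=x$, where $x$ has $|x|$ ones. The output $0$ then has probability $\alpha^{|x|}$. The output $\mathbf 1_T$ has probability
$$\mathbf 1\Big[x\in\bigcap_{v\in T}E_v\Big](1-\alpha)^{|T|+a(T)}\alpha^{|x|-|T|}.$$
Let $\nu$ be the law of $X_A$ given $O$ and $Y_A=0$. Comparing with (14), we obtain
$$\nu\Big(\bigcap_{v\in T}E_v\Big)=\lambda^{|T|}\beta^{a(T)}.$$

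Events at lattice neighbors are disjoint. By inclusion–exclusion, the $\nu$-probability that no $E_v$ with $v\in U$ occurs is
$$\psi(U)=\sum_{T\subseteq U\text{ independent}}(-\lambda)^{|T|}\beta^{a(T)}.$$
The same formula holds under $\nu$ for every subset of $U$. Since $U$ was arbitrary, the translation-invariant function $\psi$ is nonnegative and nonincreasing on finite subsets of $\mathbb Z^2$.

*Step 3: a recursion.* Let $v\in U$. Let $U'$ be $U$ with $v$ and its four lattice neighbors removed, and let $D_v=\{v\pm(1,-1)\}$. Then
$$\psi(U-v)-\psi(U)=\lambda\sum_{T\subseteq U'\text{ independent}}(-\lambda)^{|T|}\beta^{a(T)+|T\cap D_v|}=\lambda\,\mathbb E\,\psi(U'\setminus R).$$
Here $R$ contains each point of $D_v$ independently with probability $1-\beta$. By monotonicity,
$$\psi(U)\le\psi(U-v)-\lambda\psi(U').\tag{15}$$

It follows that $\psi>0$. Otherwise, take a minimal set on which $\psi$ vanishes. It is nonempty, since $\psi(\emptyset)=1$. Add an adjacent point $v$ and apply (15) to the enlarged set. This forces $\psi$ to vanish on a proper subset of the minimal set, a contradiction.

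*Step 4: the bound on $\lambda$.* Put $r(U,v)=1-\psi(U)/\psi(U-v)\in[0,1)$. Let $u_1,\dots,u_k\in U$ be distinct lattice neighbors of $0\in U$. By (15), monotonicity and telescoping,
$$r(U,0)\prod_{l=1}^k\Big(1-r\big(U\setminus\{0,u_1,\dots,u_{l-1}\},u_l\big)\Big)\ge\lambda.\tag{16}$$

Let $H_0=\{(i,j):j\ge0\}$ and $H_\pm=\{(i,j):j>0\}\cup\{(i,0):\pm i\ge0\}$. For $*\in\{0,+,-\}$, define
$$r_*=\sup_{0\in K\subset H_*}\ \inf_{U\supseteq K}r(U,0)\in[0,1],$$
where $K$ and $U$ range over finite sets.

Let $e_1=(1,0)$ and $e_2=(0,1)$. The set $\pm e_1+H_\pm$ lies in $H_\pm$ and avoids $0$ and $\mp e_1$. The set $e_2+H_0$ lies in $H_+\cap H_-$ and avoids the horizontal axis. We can therefore apply (16) with the lists $(\pm e_1,e_2)$ and $(e_1,-e_1,e_2)$, taking $K$ to contain $0$ and large finite parts of the corresponding translates. This gives
$$r_\pm(1-r_\pm)(1-r_0)\ge\lambda,\qquad r_0(1-r_+)(1-r_-)(1-r_0)\ge\lambda.$$

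Let $\eta=\min(r_+,r_-)$ and $u=(1-\eta)(1-r_0)$. Then $\eta u\ge\lambda$ and $r_0(1-\eta)u\ge\lambda$. Since $\eta+r_0(1-\eta)=1-u$, adding these gives $2\lambda\le u(1-u)\le1/4$. ∎
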